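# Instance-Optimal Quantum Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for each pair of Gaussian classes, how many quantum queries to a feature vector are needed to classify it. Let $J(S)$ be the Jeffreys divergence between the classes on a set $S$ of features, and suppose that the features are standardized and the covariance eigenvalues are bounded below. Up to logarithmic factors and an arbitrarily small change in the error, the quantum query complexity is $\min_S\sqrt{|S|/J(S)}$ and the classical query complexity is $\min_S|S|$. Both minima run over the sets on which the Bayes rule meets the target error. No low-rank or sparsity assumption is made, and the largest eigenvalue is unrestricted. The quantum optimum is attained by polynomial-time feature selection followed by quantum evaluation of the quadratic discriminant. The speedup is always at least quadratic and can be exponential. For completely arbitrary covariances, we show that it is at most quadratic when they are equal, and that otherwise discriminant analysis matches every quantum classifier with at most cubic overhead.

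## I. Introduction

Discriminant analysis is a standard method for classifying high-dimensional data such as images and physiological signals. It fits a Gaussian distribution to each class and assigns a new vector to the most probable class [1]. The rule is linear (LDA) when the classes share a covariance matrix, and quadratic (QDA) otherwise. When the number $N$ of features is very large, even reading the new vector is expensive, and one would like to know how much a quantum computer can save.

Cong and Duan [2] proposed quantum algorithms for this task with running time polylogarithmic in $N$. These keep the eigenvalues above $1/\kappa_{\rm eff}$ of a trace-normalized covariance matrix, and hence at most $\kappa_{\rm eff}$ directions. Their discriminant functions are affine in the new vector. Chia *et al.* [3] showed that classical sampling algorithms match such low-rank methods up to polynomial factors, and the remaining worst-case gap for low-rank linear algebra is now known to be quartic [4]. These results do not say which classification problems admit a quantum advantage, or whether some unrelated quantum classifier could do better.

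Two special cases are understood. Belovs [5] proved that independent, identically distributed features give an exactly quadratic speedup. The real-valued Forrelation problem of Aaronson and Ambainis [6] is a pair of Gaussian classes with an exponential speedup. Their classical lower bound compares independent features with weakly correlated ones, in terms of the largest correlation. We know of no earlier characterization, quantum or classical, for general correlated classes.

Here we give both. Call a feature set *adequate* if the Bayes rule on it meets the target error. Theorem 4 shows that the quantum and classical query complexities are

$$Q\approx\min_{S\text{ adequate}}\sqrt{\frac{|S|}{J(S)}},\qquad R\approx\min_{S\text{ adequate}}|S|.\tag{1}$$

A classical computer should therefore use the smallest adequate set, while a quantum computer should use the one with the most divergence per feature. Throughout, the class parameters are known from training, and the cost is the number of queries to the vector being classified.

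Section II reviews the classical theory. Section III gives the feature selection algorithm and the lower bounds. Section IV gives the quantum classifier, the main theorem, and extensions to several classes and to arbitrary covariances. The longer proofs are in the appendices.

## II. Review of Gaussian Discriminant Analysis

### Classification

A label $c\in\{0,1\}$ is uniform, and $x\in\mathbb R^N$ is drawn from $P_c=\mathcal N(\mu_c,\Sigma_c)$, with $\Sigma_c\succ0$ and $N\ge2$. We write $\mathbb E_c$ for expectation under $P_c$. A subscript $S$ denotes restriction to the features in $S$. The letter $C$ denotes absolute constants, which may change from line to line.

Let $p_c$ be the density of $x_S$, and put $y=(x-\mu_0)_S$ and $d=(\mu_1-\mu_0)_S$. The best rule that sees only $x_S$ takes the sign of

$$\ell=\ln\frac{p_1}{p_0}=\tfrac12y^TAy+b^Ty+\ell_0,\qquad A=\Sigma_{0,S}^{-1}-\Sigma_{1,S}^{-1},\quad b=\Sigma_{1,S}^{-1}d,\tag{2}$$

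where $\ell_0$ is a constant. Its error is $\operatorname{err}(S)=\frac12\int\min(p_0,p_1)$. The Jeffreys divergence is the sum of the two Kullback–Leibler divergences:

$$J(S)=\mathbb E_1\ell-\mathbb E_0\ell=\tfrac12\operatorname{tr}(A\Sigma_{0,S}A\Sigma_{1,S})+\tfrac12d^T(\Sigma_{0,S}^{-1}+\Sigma_{1,S}^{-1})d.\tag{3}$$

For equal covariances it is the maximum of Fisher's discriminant ratio on $S$.

The Carbery–Wright inequality [7] states that a polynomial $\phi$ of degree at most two in a Gaussian vector satisfies $\Pr(|\phi|\le t)\le C\sqrt{t/\mathbb E|\phi|}$. If the classes are named so that $\mathbb E_1\ell\ge J(S)/2$, then

$$P_1(|\ell|\le t)\le C\sqrt{t/J(S)}.\tag{4}$$

Hence $2\operatorname{err}(S)\le C\sqrt{t/J(S)}+2e^{-t}$. Pinsker's inequality and this bound give, respectively,

$$J(S)\ge4\big(1-2\operatorname{err}(S)\big)^2,\qquad J(S)\ge K_\epsilon:=C\epsilon^{-2}\ln(2/\epsilon)\ \Rightarrow\ \operatorname{err}(S)\le\epsilon.\tag{5}$$

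### Dimensionality Reduction

Selecting features by their divergence goes back to Marill and Green [8]. We need the gain from enlarging $S$. Given $x_S$, the remaining features $x_{\bar S}$ have law $\mathcal N(m_c,\Gamma_c)$, where $m_c$ is affine in $x_S$ and $\Gamma_c$ does not depend on $x_S$. Put $\delta=m_1-m_0$ and $D=\Gamma_1-\Gamma_0$.

For $U\subseteq\bar S$, pad $\Gamma_{c,U}^{-1}$ with zeros and define

$$\|u\|_{c,U}^2=u^T\Gamma_{c,U}^{-1}u=\max_{0\neq v\in\mathbb R^U}\frac{(v\cdot u)^2}{v^T\Gamma_cv}.$$

This increases with $U$. The chain rule gives

$$J(U|S):=J(S\cup U)-J(S)=\tfrac12\operatorname{tr}(D\Gamma_{0,U}^{-1}D\Gamma_{1,U}^{-1})+\tfrac12\mathbb E_0\|\delta\|_{1,U}^2+\tfrac12\mathbb E_1\|\delta\|_{0,U}^2.\tag{6}$$

All three terms are nonnegative.

## III. Feature Selection Algorithm: Dimensionality Reduction

### Assumptions and Input Model

The entries of $x$ are stored in a quantum RAM. Our algorithms use ordinary lookups, with enough digits that rounding is negligible. Our lower bounds allow a query to be any unitary $\sum_i|i\rangle\langle i|\otimes V_i(x_i)$ with $V_i$ measurable, so they hold at every precision. A classical query returns one entry exactly, and classical algorithms may be randomized and adaptive.

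Except in Theorem 6, we assume that for both classes

$$\mathbb E_c\,x_i^2\le1\ \text{ for all }i,\qquad \Sigma_c\succeq I/\kappa.\tag{7}$$

In words, the features are standardized, and each contains independent noise of variance $1/\kappa$. The largest eigenvalue may be of order $N$, so $\kappa$ can be constant while the condition number is large. The Schur complements $\Gamma_c$ also satisfy $(\Gamma_c)_{ii}\le1$ and $\Gamma_c\succeq I/\kappa$.

We take $0<\epsilon<1/2$ and write $L=\ln(N\kappa/\epsilon)$. Query budgets satisfy $1\le T\le N$.

### Selection Approach

Let $f(x)$ be the probability that an algorithm answers 1, and let $f_c(x_S)=\mathbb E_c[f\mid x_S]$. We measure what it gains from the features outside $S$ by

$$\operatorname{adv}_S(f)=\mathbb E_0|f_1(x_S)-f_0(x_S)|.$$

Its error is $\frac12(1-\mathbb E_1f_1+\mathbb E_0f_0)$. Since $f_1$ is a randomized rule that sees only $x_S$,

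$$\text{error}\ \ge\ \operatorname{err}(S)-\tfrac12\operatorname{adv}_S(f).\tag{8}$$

The next theorem says that either $S$ can be enlarged at a good rate of divergence per feature, or quantum queries outside $S$ are nearly useless. It is proved in Appendix A.

**Theorem 1:** *Assume (7), and let $S$ and $0<\lambda\le1$ be given. A randomized classical procedure, running in expected time polynomial in $N$, $\kappa$ and $1/\lambda$, does one of the following.*

*(i) It returns a nonempty $U\subseteq\bar S$ with $J(U|S)\ge\lambda|U|$.*

*(ii) It certifies that every $T$-query quantum algorithm satisfies*

$$\operatorname{adv}_S(f)\le C\,T\sqrt{\kappa\lambda}\,\ln^{3/2}(N/\lambda).\tag{9}$$

> **Algorithm 1: Feature Selection**
>
> *Step 1:* Given $T$ and $\epsilon$, set $\lambda=\epsilon^2/(C\kappa T^2L^3)$ and $S=\emptyset$.
>
> *Step 2:* Run the procedure of Theorem 1. If it returns $U$, add $U$ to $S$ and repeat this step.
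>
> *Step 3:* Output $S$ and the coefficients in (2).

### Algorithmic Complexity for Dimensionality Reduction

Step 2 enlarges $S$ at most $N$ times, and the gains add up to at least $\lambda|S|$. At termination the right side of (9) is at most $\epsilon$, provided the constant in Step 1 is large enough. By (8) we obtain:

**Theorem 2:** *Assume (7). In expected time polynomial in $N$, $\kappa$ and $1/\epsilon$, Algorithm 1 finds a set $S$ with*

$$|S|\le C\kappa\epsilon^{-2}L^3\,T^2J(S)$$

*such that every $T$-query quantum classifier has error at least $\operatorname{err}(S)-\epsilon$.*

The classical counterpart, proved in Appendix B, bounds the size of $S$ itself.

**Theorem 3:** *Assume (7). There is a set $S$ with $|S|\le C\kappa\epsilon^{-4}L^3\,T$ such that every $T$-query classical classifier has error at least $\operatorname{err}(S)-\epsilon$.*

## IV. Quantum Algorithm for Classification

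### Algorithm

Fix $S$, and write $n=|S|$ and $J=J(S)$. We use the mean estimator of Kothari and O'Donnell [9, Theorem 1.1]. Given a circuit whose measured output has standard deviation $\sigma$, it estimates the mean within $\sigma/m$, with failure probability $\beta$, using the controlled circuit and its inverse $O(m\ln(2/\beta))$ times.

Suppose $\|y\|_\infty\le B$; larger entries are clipped. Two queries prepare

$$|\psi\rangle=\frac1{\sqrt n}\sum_{i\in S}|i\rangle\Big(\frac{y_i}B|0\rangle+\sqrt{1-\frac{y_i^2}{B^2}}\,|1\rangle\Big).\tag{10}$$

In this state the observable $\frac12nB^2A\otimes|0\rangle\langle0|$ has mean $\frac12y^TAy$ and second moment $\frac14nB^2\|Ay\|^2$. For uniform $i\in S$, the variable $nb_iy_i$ has mean $b^Ty$ and second moment at most $nB^2\|b\|^2$.

The bound $\Sigma_c\succeq I/\kappa$ gives

$$\operatorname{tr}(A\Sigma_{c,S}A)\le\kappa\operatorname{tr}(A\Sigma_{0,S}A\Sigma_{1,S}),\qquad\|\Sigma_{c,S}^{-1}d\|^2\le\kappa\,d^T\Sigma_{c,S}^{-1}d.$$

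By (3), $\|b\|^2\le2\kappa J$ and $\mathbb E_c\|Ay\|^2\le4\kappa J$. Markov's inequality now shows that

$$O\Big(\Big(1+\frac{B\sqrt{\kappa nJ/\beta}}{\Delta}\Big)\ln\frac2\beta\Big)\tag{11}$$

queries produce an estimate $\hat\ell$ such that, under either class,

$$\Pr\big(\|y\|_\infty\le B\text{ and }|\hat\ell-\ell|>\Delta\big)\le2\beta.$$

Precision proportional to $J$ is enough. Suppose $J>0$, name the classes as in (4), and answer 1 when $\hat\ell>\Delta$. An accurate estimate disagrees with the Bayes rule only if $0<\ell\le2\Delta$. There $p_0<p_1$, so this event has probability at most $C\sqrt{\Delta/J}$ under either class.

So far only the second condition in (7) has been used. The first makes each $y_i$ a Gaussian with bounded second moment, so $B=C\sqrt L$ is exceeded with probability at most $\epsilon/3$.

> **Algorithm 2: Quantum Quadratic Discriminant**
>
> *Step 1:* Set $B=C\sqrt L$, $\beta=\epsilon/6$ and $\Delta=\epsilon^2J/C$. Name the classes as in (4).
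>
> *Step 2:* Estimate $\frac12y^TAy$ within $\Delta/2$ by mean estimation on the state (10).
>
> *Step 3:* Estimate $b^Ty$ within $\Delta/2$ by mean estimation on $nb_iy_i$.
>
> *Step 4:* Add $\ell_0$ to the two estimates. Answer 1 if the sum exceeds $\Delta$, and 0 otherwise.

### Algorithmic Complexity for Classification

Algorithm 2 has error at most $\operatorname{err}(S)+\epsilon$. Assumption (7) implies $J\le5\kappa n$, so (11) becomes

$$O\big(\epsilon^{-5/2}L^{3/2}\sqrt{\kappa|S|/J(S)}\big).\tag{12}$$

Let $Q(\eta)$ and $R(\eta)$ be the least numbers of quantum and classical queries that achieve error at most $\eta$. Define

$$q(\eta)=\min_{\operatorname{err}(S)\le\eta}\sqrt{\frac{|S|}{J(S)}},\qquad r(\eta)=\min_{\operatorname{err}(S)\le\eta}|S|,$$

where an empty minimum is infinite. Combining (12) with Theorems 2 and 3 gives the main result. (For budgets above $N$, the lower bounds follow from (5) with $S=[N]$.)

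**Theorem 4:** *For every pair of Gaussian classes satisfying (7), and all $0<\eta<\eta+\epsilon<1/2$,*

$$Q(\eta+\epsilon)\le C\sqrt\kappa\,\epsilon^{-5/2}L^{3/2}\,q(\eta),\qquad q(\eta+\epsilon)\le C\sqrt\kappa\,\epsilon^{-1}L^{3/2}\,Q(\eta),$$

$$R(\eta)\le r(\eta),\qquad r(\eta+\epsilon)\le C\kappa\,\epsilon^{-4}L^3\,R(\eta).$$

*Moreover, Algorithms 1 and 2 together use $O(\kappa\epsilon^{-7/2}L^3\,T)$ queries, and their error exceeds that of any $T$-query quantum classifier by at most $2\epsilon$.*

If Algorithm 1 returns the empty set, the classifier simply guesses.

### The Size of the Speedup

In this subsection $\kappa$ and $\eta$ are fixed, and implied constants may depend on them.

**Corollary:** *Whenever error $\eta$ is achievable, $\Omega(q^2)\le r\le O(q\sqrt N)$. Every pair $(q,r)$ with $q\geq1$ in this range occurs, up to constant factors.*

*Proof.* The left inequality follows from the first part of (5).

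For the right one, let $S$ attain $q$, and put $n=|S|$ and $m=\lceil3\kappa n\sqrt{K_\eta/J(S)}\rceil=O(q\sqrt N)$. If $m\ge n$, then $r\le m$. Otherwise let $U_0,U_1$ each consist of $m$ independent uniform draws from $S$. Lemma 2 in Appendix A gives

$$\mathbb E\,\Sigma_{c,U_c}^{-1}\succeq\Big(\Sigma_{c,S}+\frac{2n}mI\Big)^{-1}\succeq\frac m{3\kappa n}\Sigma_{c,S}^{-1}.$$

By (6) with nothing conditioned on, $\mathbb EJ(U_0\cup U_1)\ge(m/3\kappa n)^2J(S)\ge K_\eta$. Hence $r\le2m$.

For the last claim, take zero means and covariances $\frac34I\mp\frac t4H$ on $n$ features, with the other features independent and uninformative. Here $H$ is a symmetric orthogonal Hadamard matrix, $t\le1$, and $t^2n$ exceeds a large constant. Subsets of these $n$ features have $J(S)=\Theta(t^2|S|^2/n)$. By (5), $q=\Theta(1/t)$ and $r=\Theta(\sqrt n/t)$. ∎

For stationary signals the algorithm is also efficient in gates. Take zero means and circulant covariances with efficiently computable power spectra $s_c(\xi)\in[1/\kappa,1]$. Let $\rho$ be the root mean square of $s_1-s_0$. Every row of $\Sigma_1-\Sigma_0$ has norm $\rho$, so $J(S)=O(\rho^2|S|)$, and $S=[N]$ attains this order. Thus $q=\Theta(1/\rho)$ whenever error $\eta$ is achievable. The quantum Fourier transform diagonalizes $A$, so Algorithm 2 runs in *time* $\rho^{-1}\operatorname{polylog}N$, which is optimal up to logarithms.

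For example, let $N\equiv1\pmod4$ be prime, and let the spectra be $\frac34\mp\frac14\chi$, with $\chi$ the Legendre symbol. Gauss sums give $J(S)=O(|S|^2/N)$. In this variant of Forrelation the quantum time is polylogarithmic, while $r=\Omega(\sqrt N)$.

### Several Classes and Arbitrary Covariances

The following extensions are proved in Appendix C.

**Theorem 5:** *Consider $k$ Gaussian classes satisfying (7), with arbitrary positive priors. Feature selection and pairwise discriminants give a classifier with $\kappa T\operatorname{poly}(k,1/\epsilon,L)$ queries whose error exceeds that of any $T$-query quantum classifier by at most $\epsilon$.*

**Theorem 6:** *Consider two classes with arbitrary means and positive definite covariances, and put $L=\ln(N/\epsilon)$. Suppose a $T$-query quantum classifier has error $\eta$.*

*(a) If $\Sigma_0=\Sigma_1$, some set of at most $C\epsilon^{-2}L^2T^2$ features has $\operatorname{err}(S)\le\eta+\epsilon$.*

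*(b) In general, there is a set $S$ of at most $C\epsilon^{-4}L^4T^3$ features for which one of the following holds. Either $\operatorname{err}(S)\le\eta+\epsilon$, or, after $x_S$ is read, Algorithm 2 applied to noisy linear features reaches error at most $\epsilon$ with $C\epsilon^{-7/2}L^3T^2$ further queries.*

## V. Discussion

The two stages considered by Cong and Duan, dimensionality reduction and evaluation of a discriminant, can be made optimal on every instance satisfying (7). The reduction must be guided by divergence per feature, and the discriminant must keep its quadratic term. When that term vanishes, Theorem 6(a) rules out a superquadratic speedup, whatever the rank or conditioning. Theorem 6(b) adds that a supercubic speedup occurs only for classes that discriminant analysis separates almost perfectly.

Some dependence on $\kappa$ in Theorem 4 is necessary. Let $u$ be the flat unit vector, let $N$ be large, and let $2\le\kappa\le N$. Take the common covariance $\frac12(I-uu^T)+uu^T/\kappa$ and the means $0$ and $10u/\sqrt\kappa$. Then $q=O(\sqrt N)$. Sets with $|U|\le N/2$ have $J(U)=O(|U|/\kappa N)$, so Lemma 1 gives $Q=\Omega(\sqrt{\kappa N/\ln N})$. We have not optimized the other factors.

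Our results count queries to the new vector and do not include the cost of training. For an unstructured $A$, the measurement in Algorithm 2 takes $\operatorname{poly}(|S|)$ gates. Recent work on unitary synthesis [10] bears on whether a stored table can reduce this, but we have not used it.

## Appendix A: Proof of Theorem 1

We first show that quantum algorithms cannot distinguish closely coupled Gaussians. We then show that a close coupling exists unless some set has large divergence per feature.

### Coupled Gaussians are hard to distinguish

Call $f$ *$T$-local* if it takes values in $[0,1]$ and is a sum of at most $N^{2T}$ measurable functions, each bounded by 1 in absolute value and depending on at most $2T$ coordinates. This property survives fixing coordinates and Gaussian smoothing.

As in the polynomial method [11], the acceptance probability of a $T$-query algorithm is $T$-local. Indeed, expanding each query over $i$ writes the final state as a sum of $N^T$ vectors of norm at most 1, each depending on at most $T$ entries.

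Call a vector *sparse* if it has at most $2T$ nonzero entries. For a Gaussian vector $X$, put

$$\|u\|_X=\max_{v\ne0\text{ sparse}}\frac{|v\cdot u|}{\operatorname{sd}(v\cdot X)},$$

where sd denotes standard deviation.

**Lemma 1:** *If $f$ is $T$-local, $(X,Z)$ is jointly Gaussian and $\operatorname{Cov}X\succ0$, then*

$$|\mathbb Ef(X+Z)-\mathbb Ef(X)|\le C\sqrt{T\ln N}\ \mathbb E\|Z\|_X.$$

*Proof. Step 1: a fixed shift.* This step needs only that the marginals of $X$ on at most $2T$ coordinates are nondegenerate. Fix $u\ne0$ and put $F(\theta)=\mathbb Ef(X+\theta u)$. We prove a Bernstein-type inequality for $F$.

By the Gaussian change-of-mean formula, a summand $\phi(x_U)$ of $f$ contributes

$$\mathbb E\big[\phi(X_U)\,e^{\theta\xi-\theta^2a^2/2}\big]$$

to $F$. Here $\xi\sim\mathcal N(0,a^2)$ is affine in $X_U$, and $a^2=u_U^T(\operatorname{Cov}X_U)^{-1}u_U\le\|u\|_X^2$. This expression is entire in $\theta$, with modulus at most $e^{a^2(\operatorname{Im}\theta)^2/2}$.

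Put $\Lambda=2T\ln N$ and $h=\sqrt{2\Lambda}/\|u\|_X$. Then $|F|\le e^{2\Lambda}$ on the strip $|\operatorname{Im}\theta|\le h$, and $|F|\le1$ on the real line. The three-lines theorem gives $|F(\theta)|\le e^{2\Lambda|\operatorname{Im}\theta|/h}$ on the strip. Cauchy's estimate on the circle of radius $h/(2\Lambda)$ yields

$$|F'(0)|\le2e\sqrt{T\ln N}\,\|u\|_X.\tag{13}$$

*Step 2: a correlated shift.* We may assume $\mathbb E\|Z\|_X\le1/3$, since otherwise the lemma is trivial. For sparse $v$,

$$\operatorname{sd}(v\cdot Z)\le\sqrt{\pi/2}\ \mathbb E|v\cdot Z|\le\tfrac12\operatorname{sd}(v\cdot X).$$

So $X_\theta=X+\theta Z$ satisfies $\operatorname{sd}(v\cdot X_\theta)\ge\frac12\operatorname{sd}(v\cdot X)$ for $0\le\theta\le1$.

In particular, the marginals of $X_\theta$ seen by the summands of $f$ are nondegenerate. Smoothing $f$ by a Gaussian of vanishing width therefore changes the two expectations by vanishing amounts. So we may assume that $f$ has a bounded continuous gradient.

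Write $(X,Z)=(X',Z')+(X'',Z'')$ as a sum of two independent, identically distributed Gaussian pairs. By symmetry,

$$\frac d{d\theta}\mathbb Ef(X_\theta)=\mathbb E[Z\cdot\nabla f(X_\theta)]=2\,\mathbb E[Z'\cdot\nabla f(X'_\theta+X''_\theta)].$$

Conditional on $(X',Z')$, the direction $Z'$ is fixed, and $\|Z'\|_{X''_\theta}\le2\sqrt2\,\|Z'\|_X$. By (13), the derivative has modulus at most $C\sqrt{T\ln N}\,\mathbb E\|Z'\|_X$. Jensen's inequality gives

$$\mathbb E\|Z'\|_X\le\mathbb E\|Z'+\mathbb EZ''\|_X+\|\mathbb EZ''\|_X\le\tfrac32\mathbb E\|Z\|_X.$$

Integrating over $\theta$ completes the proof. ∎

### Small divergence per feature gives a coupling

Let $\Gamma_0,\Gamma_1$ now be any positive semidefinite matrices on a finite index set, with diagonal entries at most 1 and rank at most $N$. Put $D=\Gamma_1-\Gamma_0$. For weights $\nu\ge0$, write $|\nu|=\sum_i\nu_i$ and $V=\operatorname{diag}\nu$, and define

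$$M_c(\nu)=V^{1/2}(V^{1/2}\Gamma_cV^{1/2}+I)^{-1}V^{1/2},\qquad G(\nu)=\tfrac12\operatorname{tr}[DM_0(\nu)DM_1(\nu)].$$

Completing the square gives

$$u^TM_c(\nu)u=\max_\alpha\Big\{2\alpha\cdot u-\alpha^T\Gamma_c\alpha-\sum_{\nu_i>0}\alpha_i^2/\nu_i\Big\},\tag{14}$$

where $\alpha$ is supported on $U=\operatorname{supp}\nu$. Hence $M_c$ and $G$ increase with $\nu$, and $M_c(\nu)\preceq\Gamma_{c,U}^{-1}$ when this inverse exists. The definition also gives $M_c(t\nu)\preceq tM_c(\nu)$ for $t\ge1$.

For an integer vector $n$, suppose that coordinate $i$ of $Y_c\sim\mathcal N(0,\Gamma_c)$ is read $n_i$ times, each time with independent standard normal noise. Then $G(n)$ is the Jeffreys divergence between the two laws of the readings. Their covariances dominate $I$ and have trace at most $2|n|$, so $G(n)\le|n|$.

The next lemma uses Maurey's sampling argument [12].

**Lemma 2:** *If $n$ counts $m$ independent draws from a distribution $\pi$, then $\mathbb EM_c(n)\succeq M_c(m\pi/2)$.*

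*Proof.* Given $\alpha$ supported on $\operatorname{supp}\pi$, insert $\hat\alpha_i=\alpha_in_i/(m\pi_i)$ into (14) for $M_c(n)$. With $a=\sum_i\alpha_i^2/(m\pi_i)$ we have

$$\mathbb E\hat\alpha=\alpha,\qquad\mathbb E\,\hat\alpha^T\Gamma_c\hat\alpha\le\alpha^T\Gamma_c\alpha+a,\qquad\mathbb E\sum_{n_i>0}\hat\alpha_i^2/n_i=a.$$

Now maximize over $\alpha$. ∎

The following transportation inequality is in the spirit of Talagrand's, and its proof integrates along a noise flow as Otto and Villani do [13].

**Lemma 3:** *For $0<\lambda\le1$, at least one of the following holds.*

*(a) There is a jointly Gaussian coupling of $Y_0,Y_1$ with $\mathbb E(Y_{1,i}-Y_{0,i})^2\le C\lambda\ln(N/\lambda)$ for every $i$.*

*(b) There is a nonnegative integer vector $n$ with $1\le|n|\le6N/\lambda$ and $G(n)\ge\lambda|n|$.*

*One can certify (a) or find such an $n$ in expected time polynomial in $N$, $1/\lambda$ and the number of indices.*

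*Proof.* The feasible cross-covariances form a compact convex set. The costs $\mathbb E(Y_{1,i}-Y_{0,i})^2$ are affine on it and lie in $[0,4]$. By the minimax theorem,

$$\omega^2:=\min_{\rm couplings}\max_i\mathbb E(Y_{1,i}-Y_{0,i})^2=\max_\pi\min_{\rm couplings}\sum_i\pi_i\,\mathbb E(Y_{1,i}-Y_{0,i})^2.$$

Solve this semidefinite program within $\lambda$, and mix the resulting $\pi$ with weight $\lambda$ of the uniform distribution. Then $\pi$ is positive and optimal within $5\lambda$.

Put $\Pi=\operatorname{diag}\pi$ and $W_c=\Pi^{1/2}\Gamma_c\Pi^{1/2}$, so that $\operatorname{tr}W_c\le1$. The coupling $Y_c=\Pi^{-1/2}W_c^{1/2}g$, with a common standard normal $g$, shows that

$$\omega^2\le\|W_1^{1/2}-W_0^{1/2}\|_F^2+5\lambda.\tag{15}$$

Suppose that for every $m\le\lceil2N/\lambda\rceil$, the counts $n$ of $2m$ draws from $\pi$ satisfy

$$\mathbb EG(n)\le2\lambda|n|=4\lambda m.\tag{16}$$

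Split the draws into independent halves $n',n''$. Monotonicity and Lemma 2 give

$$G(m\pi/2)\le\tfrac12\mathbb E\operatorname{tr}[DM_0(n')DM_1(n'')]\le\mathbb EG(n)\le4\lambda m.$$

Consider

$$\gamma(t):=G(\pi/t)=\tfrac12\operatorname{tr}\big[(W_1-W_0)\big((W_0+t)^{-1}-(W_1+t)^{-1}\big)\big].$$

Put $t_0=\lambda/N$. For $t_0\le t\le2$, the choice $m=\lceil2/t\rceil$ gives $\gamma(t)\le16\lambda/t$. For $t\ge2$ we have $(W_c+t)^{-1}\preceq\frac3t(W_c+2)^{-1}$, so $\gamma(t)\le9\gamma(2)/t^2$. With $W_c'=W_c+t_0I$, integration yields

$$\tfrac12\operatorname{tr}[(W_1'-W_0')(\ln W_1'-\ln W_0')]=\int_{t_0}^\infty\gamma(t)\,dt\le C\lambda\ln(N/\lambda).$$

Expand the trace in the eigenbases of $W_0'$ and $W_1'$, and use $(a-b)(\ln a-\ln b)\ge4(\sqrt a-\sqrt b)^2$. This shows that the left side is at least $2\|W_1'^{1/2}-W_0'^{1/2}\|_F^2$.

Each matrix $W_c'^{1/2}-\sqrt{t_0}\,I-W_c^{1/2}$ has rank at most $N$ and norm at most $\sqrt{t_0}$, so its Frobenius norm is at most $\sqrt\lambda$. Thus (16) implies that the right side of (15) is at most $C\lambda\ln(N/\lambda)$.

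The procedure evaluates that right side. If it obeys this bound, (a) is certified. Otherwise (16) fails for some $m$. Since $G(n)\le|n|$, a sample with that $m$ satisfies (b) with probability at least $\lambda$. Sampling repeatedly for all $m$ finds one. ∎

### Completing the proof

If $\bar S$ is empty, (ii) is trivial. If $\mathbb E_0\delta_i^2\ge2\lambda$ for some $i$, return $U=\{i\}$, whose gain is at least $\lambda$ by (6).

Otherwise apply Lemma 3 to the conditional covariances. In case (b), return $U=\operatorname{supp}n$. By data processing, the first term of (6) is at least $G(n)\ge\lambda|U|$.

In case (a), take the coupling independent of $x_S$. For each fixed $x_S$, apply Lemma 1 with $X=m_0+Y_0$ and $Z=\delta+Y_1-Y_0$. Averaging over $x_S$ under $P_0$ gives

$$\operatorname{adv}_S(f)\le C\sqrt{T\ln N}\ \mathbb E\|Z\|_{Y_0}.\tag{17}$$

Since $\Gamma_0\succeq I/\kappa$, we have $\|Z\|_{Y_0}\le\sqrt{2T\kappa}\,\|Z\|_\infty$. Each $Z_i$ is Gaussian with second moment at most $C\lambda\ln(N/\lambda)$. Hence $\mathbb E\|Z\|_\infty\le C\sqrt{\lambda\ln(N/\lambda)\ln N}$, which proves (9). ∎

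## Appendix B: Proof of Theorem 3

Put $s=\lceil\kappa T\ln^2(2N)\rceil$ and $\gamma=\epsilon^2/C$. Start from $S=\emptyset$. While $J(S)<K_\epsilon$ and some set of at most $3s$ features has gain above $\gamma$, add that set. The final size is at most $3s(K_\epsilon/\gamma+1)$, as required.

If $J(S)\ge K_\epsilon$, then (5) finishes the proof. Otherwise

$$J(U|S)\le\gamma\quad\text{whenever }|U|\le3s.\tag{18}$$

By (8), it suffices to prove $\operatorname{adv}_S(f)\le C\sqrt\gamma$. We may assume that the algorithm is deterministic, knows $x_S$, and makes a fixed number, at most $T$, of distinct queries in $\bar S$. Let $U$ be the random set queried. All expectations below are under $P_0$.

*Step 1: the likelihood ratio.* As in [6], we orthogonalize the queries. Let $b_1,b_2,\ldots$ be the Gram–Schmidt basis of the queried coordinate vectors in the inner product $\Gamma_0$. Put $y=x_{\bar S}-m_0$. Each $b_t$ is determined by the past, and $g_t=b_t\cdot y$ is standard normal given the past. Define

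$$\alpha=\Gamma_{0,U}^{-1}y=\sum_tb_tg_t,\qquad u=\delta+D\alpha.$$

On $U$ we have $y-\delta=\Gamma_1\alpha-u$. Given $x_S$, twice the log-likelihood ratio of the transcript, class 0 against class 1, is therefore

$$\ln\frac{\det\Gamma_{1,U}}{\det\Gamma_{0,U}}-\alpha^TD\alpha-2\alpha\cdot\delta+\|u\|_{1,U}^2.$$

Martingale orthogonality gives $\mathbb E\,\alpha\cdot\delta=0$ and $\mathbb E\,\alpha^TD\alpha=\mathbb E\operatorname{tr}(D\Gamma_{0,U}^{-1})$. This trace dominates the log-determinant term. By Pinsker's and Jensen's inequalities,

$$\operatorname{adv}_S(f)^2\le\tfrac14\,\mathbb E\|u\|_{1,U}^2.\tag{19}$$

*Step 2: the increments.* Expand $\delta$ in the whitened coordinates of $x_S$, and place these terms before the terms $Db_tg_t$. After reindexing, $u=\sum_{t\ge0}w_tg_t$. Here $g_0=1$, the later $g_t$ are conditionally standard normal, and each $w_t$ is determined by the past.

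For every run and every $|U'|\le2s$, equations (6) and (18) give

$$\sum_t\|w_t\|_{1,U'}^2=\mathbb E\|\delta\|_{1,U'}^2+\operatorname{tr}(D\Gamma_{0,U}^{-1}D\Gamma_{1,U'}^{-1})\le2J(U\cup U'|S)\le2\gamma.$$

Apply Lemma 2 with $m=2s$ and $\pi=\nu/|\nu|$. For every run and all weights $\nu$, we obtain

$$\sum_tw_t^TM_1(\nu)w_t\le2\gamma\max(1,|\nu|/s).\tag{20}$$

*Step 3: splitting the increments.* We use increasing exponential weights, as in online set cover [14]. Put $\tau=4\gamma/s$, and start with $\nu_i=s/(2N)$. At step $t$, let $h_t$ minimize

$$(w_t-h)^T\Gamma_1^{-1}(w_t-h)+\tau\sum_i\nu_ie^{h_i^2/\tau}.$$

Set $a_t=w_t-h_t$, and update the weights to $\nu_i'=\nu_ie^{h_{t,i}^2/\tau}$. The optimality condition is $\Gamma_1^{-1}a_t=\operatorname{diag}(\nu')h_t$, and this vector equals $M_1(\nu')w_t$. Since $1-e^{-z}\le z$,

$$w_t^TM_1(\nu')w_t=a_t^T\Gamma_1^{-1}a_t+\sum_i\nu_i'h_{t,i}^2\ge a_t^T\Gamma_1^{-1}a_t+\tau(|\nu'|-|\nu|).$$

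Let $\bar\nu$ be the final weights. Summing, and using monotonicity and (20), gives

$$\sum_ta_t^T\Gamma_1^{-1}a_t+\tau(|\bar\nu|-s/2)\le2\gamma\max(1,|\bar\nu|/s).$$

This forces $|\bar\nu|\le s$. On every run, therefore,

$$\sum_ta_t^T\Gamma_1^{-1}a_t\le4\gamma,\qquad\sum_th_{t,i}^2\le\tau\ln(2N)\ \text{ for all }i.$$

Both $a_t$ and $h_t$ are determined by the past. Orthogonality gives

$$\mathbb E\Big\|\sum_ta_tg_t\Big\|_{1,U}^2\le\mathbb E\Big\|\sum_ta_tg_t\Big\|_{1,\bar S}^2\le4\gamma.$$

Each coordinate of $\sum_{t\ge1}h_tg_t$ is subgaussian with variance proxy $\tau\ln(2N)$, and $h_{0,i}^2$ obeys the same bound. Hence

$$\mathbb E\Big\|\sum_th_tg_t\Big\|_{1,U}^2\le\kappa T\ \mathbb E\Big\|\sum_th_tg_t\Big\|_\infty^2\le C\kappa T\tau\ln^2(2N)\le C\gamma.$$

Substituting into (19) completes the proof. ∎

## Appendix C: Proofs of Theorems 5 and 6

### Several classes

Put $\beta=\epsilon/(Ck^3)$ and $K=K_\beta$, and choose $\lambda$ as in Algorithm 1 with accuracy $\beta$. We grow one set $S$, starting with every pair of classes *open*. For an open pair, proceed as follows.

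- If $J(S)\ge K$, close the pair with witness $S$.
- Otherwise apply Theorem 1. If it returns $U$ with $\lambda|U|\ge K$, close the pair with witness $S\cup U$, leaving $S$ unchanged.
- If it returns a smaller $U$, add $U$ to $S$.

Stop when every open pair has $J(S)<K$ and outcome (ii) for the current $S$. Each pair adds at most $2K/\lambda$ features, so $|S|\le k^2K/\lambda$. Each witness $S'$ has $J(S')\ge K$ and $|S'|/J(S')\le(k^2+1)/\lambda$.

Let $\pi_c$ be the priors. Draw independent uniform $u_c\in[0,1]$, and put $w_c=\pi_ce^{\beta u_c}p_c(x_S)$. Compare a closed pair by running Algorithm 2 on its witness with accuracy $\beta$. Compare an open pair by the sign of $\ln(w_c/w_{c'})$, estimated within $\beta^2$. The random factors make the probability of a margin below $\beta^2$ at most $2\beta$. Output the class that wins all its comparisons, if there is one. By (11) and (12), the cost is as claimed.

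Call $c$ a *peak* at $x_S$ if $w_c>w_{c'}$ for every open pair $\{c,c'\}$. The true class is output whenever it is a peak and its comparisons are correct. So the success probability is at least $\Theta-O(k\beta)$, where

$$\Theta=\mathbb E_u\int\sum_{c\text{ peak}}w_c\,dx_S.$$

Now take any $T$-query classifier. Let $a_j(c)$ be its probability of answering $j$, given class $c$ and $x_S$. From $j$, follow open pairs of increasing weight to a peak $j^*$; ties have probability zero. Then

$$w_ja_j(j)\le w_{j^*}a_j(j^*)+\sum_{\{c,c'\}\text{ open}}\min(w_c,w_{c'})\,|a_j(c)-a_j(c')|.$$

By (9), each term in the last sum has integral $O(\beta)$. Sum over $j$ and use $\sum_ja_j(c)=1$. The classifier's success probability is at most $\Theta+O(k^3\beta)$, which proves Theorem 5. ∎

### Arbitrary covariances

*Part (a).* Here $\Gamma_0=\Gamma_1$, the vector $\delta$ is constant, and $J(U|S)=\|\delta\|_{0,U}^2$. Also $\operatorname{err}(S)\le e^{-J(S)/8}$.

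Put $\gamma=\epsilon^2/(CT\ln N)$. While $J(S)<8\ln(1/\epsilon)$, add any set of at most $2T$ features with gain above $\gamma$. The final set has the stated size. Either $\operatorname{err}(S)\le\epsilon$, or Lemma 1 with $Z=\delta$ gives $\operatorname{adv}_S(f)\le C\sqrt{\gamma T\ln N}\le\epsilon$. Now use (8).

*Part (b).* Put $\lambda=\epsilon^2/(CT^2L^3)$ and $K=K_\epsilon$. For the current $S$, use the norm $|v|^2=v^T(\Gamma_0+\Gamma_1)v$. For each support of size $\min(2T,|\bar S|)$, choose a $\frac12$-net of the unit sphere with at most $5^{2T}$ points. Let $\mathcal V$ be the union of these nets.

Then $|\mathcal V|\le(5N)^{2T}$, and $\mathcal V$ spans $\mathbb R^{\bar S}$. The maximum of any seminorm over sparse unit vectors is at most twice its maximum over $\mathcal V$.

Starting from $S=\emptyset$, repeat the following while $J(S)<K$ and $\bar S\neq\emptyset$.

1. If $\mathbb E_c(v\cdot\delta)^2\ge2\lambda$ for some $c$ and some $v\in\mathcal V$, add the support of $v$. The gain is at least $\lambda$ by (6).
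2. Otherwise apply Lemma 3 to the vectors $(v\cdot Y_c)_{v\in\mathcal V}$. If it gives $n$ with $\lambda|n|<K$, add the supports of the vectors counted by $n$. The gain is at least $G(n)\ge\lambda|n|$. In every other case, stop.

Each addition gains at least $\lambda$ per $2T$ features and adds at most $2TK/\lambda$ features. Hence $|S|\le4TK/\lambda$, as claimed. If $J(S)\ge K$ or $\bar S=\emptyset$, the first alternative of the theorem holds. Two endings remain.

*Lemma 3 gave a coupling.* Since $\mathcal V$ spans, it comes from a jointly Gaussian coupling of $Y_0,Y_1$. Write $\omega^2=C\lambda\ln(N/\lambda)$, which is at most $1/100$ by the choice of $\lambda$. For a sparse unit $v$, the standard deviations of $v\cdot Y_0$ and $v\cdot Y_1$ differ by at most $2\omega$, and their squares sum to 1. So both are at least $1/2$.

For $Z=\delta+Y_1-Y_0$, it follows that

$$\mathbb E\|Z\|_{Y_0}\le4\,\mathbb E\max_{v\in\mathcal V}|v\cdot Z|\le C\omega\sqrt{T\ln N}.$$

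Equation (17) did not use (7), and it gives $\operatorname{adv}_S(f)\le\epsilon$. By (8), the first alternative holds.

*Lemma 3 gave $n$ with $\lambda|n|\ge K$.* List the counted vectors as $v_1,\ldots,v_{|n|}$. Read $x_S$, draw independent standard normals $g_j$, and define

$$y_j=v_j\cdot(x_{\bar S}-m_0)+g_j.$$

A query to $y$ costs $O(T)$ queries to $x$. Given $x_S$, the two laws of $y$ are Gaussian with covariances at least $I$. Their divergence is at least $G(n)\ge\lambda|n|\ge K$, so their Bayes error is at most $\epsilon$.

Run Algorithm 2 on these laws with $\kappa=1$. By (11), it makes $O(\epsilon^{-5/2}L^{3/2}\lambda^{-1/2})$ queries to $y$, which is the stated cost. For each $x_S$ and each class, the probability that it errs while $\|y\|_\infty\le B$ is at most $4\epsilon$.

Because the test in item 1 failed, each $y_j$ is Gaussian with second moment at most 4 under either $P_c$. Since $|n|\le6N/\lambda$, the bound $B=C\sqrt L$ is exceeded with probability at most $\epsilon$. The total error is at most $5\epsilon$, and rescaling $\epsilon$ gives the second alternative. ∎
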